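# A Necessary and Sufficient Condition for Convergence of a Stochastic Approximation Algorithm for Blind Identification of Multi-Input Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized algorithm of Fang and Chen is extended to irreducible FIR channels with $r$ inputs and $p>r$ outputs. It estimates the vector of maximal minors of the channel matrix. The noise is independent in time and of the input, and its covariance is an unknown, possibly time-varying multiple of the identity. The input is otherwise arbitrary, apart from a growth restriction. Suppose that the minors have a known positive degree. Under moment and stepsize conditions, the estimate converges a.s. to the true vector up to scale, from every initial value, if and only if the noise-free recursion is globally convergent. Now let a quasi-stationary input of full rank be multiplied by a known nonincreasing amplitude $\sigma_k$ with $\sigma_{k+1}/\sigma_k\to1$, and let the noise have bounded kurtosis. A suitable stepsize then gives strong consistency and an error $O_P(J_n^{-1/2})$ whenever $J_n=\sum_{k\le n}\sigma_k^4\to\infty$. In the Gaussian case no estimator can improve this condition or this order.

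**Key words:** Blind identification, stochastic approximation, multidimensional input, vanishing excitation, strong consistency, convergence rate.

## 1. Introduction

A channel with one input and several outputs can be identified without observing the input, because its outputs satisfy the cross relations of Xu, Liu, Tong and Kailath [19]. For block methods, finite-sample error bounds are available [13], and subspace methods cover several inputs [1].

Among recursive methods, the algorithm of Chen, Cao and Zhu [5] is strongly consistent but uses the noise variance. Fang and Chen [7] removed this requirement by normalizing the iterates, as in the algorithm of Oja and Karhunen [14]. Their theorem assumes a scalar, bounded, $\phi$-mixing input with a nondegenerate limit distribution. It also assumes bounded noise with independent components, zero third moments and nondegenerate squares. They asked for an extension to multidimensional inputs and for weaker conditions on the input and the noise.

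Other recursive schemes include multichannel LMS, shown to converge in the mean [10], a least-squares type algorithm that converges a.s. [17], and a bias-compensated algorithm for two channels with unequal noise variances [11]. The algorithm of [4] allows several inputs, with the aim of whitening the output.

This paper addresses both questions of [7]. We study a recursion which for one input is exactly that of [7]. For irreducible channels and noise that is independent in time with scalar covariance (Conditions B1)–B4) below), we obtain the following.

1. The algorithm converges from every initial value if its noise-free counterpart is globally convergent, and otherwise it fails with probability one (Theorem 1). The input may be multidimensional, deterministic, unbounded or vanishing. The noise may be unbounded, skewed or binary, and its components may be dependent.
2. The criterion can be checked on the input (Theorem 2). It contains the theorem of [7] for every channel of order $L\ge1$ (Corollary 1).
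3. For quasi-stationary inputs with a known, regularly fading amplitude $\sigma_k$ and noise of bounded kurtosis, the algorithm is consistent with a suitable stepsize as soon as $\sum\sigma_k^4=\infty$, and we give its rate (Theorem 3). For Gaussian signals, the threshold and the order of the rate are optimal among all estimators (Theorem 4).

We know of no earlier necessary and sufficient condition for a recursive blind algorithm in noise. The third result covers $\sigma_k=k^{-1/4}$, where the input energy up to time $n$ is only $O(\sqrt n)$. For comparison, Gallo's classical condition for block total least squares requires growth faster than $\sqrt n$ ([9]; see also [18]).

The form of Theorem 1 is modelled on the criterion of Chen and Guo [6] for the stochastic gradient algorithm with observed regressors. In the blind problem the noise is multiplicative, and the iterates may be trapped in a wrong direction. The nonconvergence theorems of [3, 15], the first of which is used in [7], need a lower bound on the noise in an unstable direction. The recent theorem of [16] does without this bound, but assumes a fixed mean field and an initial value with a density. Here there need be no limiting mean field, and the initial value is arbitrary. We exclude traps by resampling finitely many noise values and considering a trap of maximal dimension. The use of an extremal dimension is borrowed from Furstenberg's theory of random matrix products (see [2]).

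Section 2 defines the algorithm, and Section 3 gives the conditions and the lemmas. The theorems are proved in Section 4, and Section 5 discusses their limitations. The resampling argument is in the Appendix.

## 2. Recursive Algorithm for Multi-Input Channels

Let $1\le r<p$. The input $s_k\in\mathbb R^r$, the output $x_k\in\mathbb R^p$ and the observation $y_k$ are related by

$$x_k=\sum_{i=0}^LH_is_{k-i},\qquad y_k=x_k+\xi_k .$$

Put $H(z)=\sum_iH_iz^i$. Let $\Lambda^j$ be the $j$th exterior power of $\mathbb R^p$, with its orthonormal basis $e_S$ indexed by the $j$-element sets $S\subset\{1,\dots,p\}$. Denote by $h^0(z)$ the exterior product of the columns of $H(z)$. Its coordinates are the $r\times r$ minors of $H(z)$, a classical invariant in linear system theory [8, 12]. For $r=1$ we have $h^0(z)=H(z)$.

Fix an integer $d\ge\max\{1,\deg h^0\}$, and let $\mathcal V=(\Lambda^r)^{d+1}$. We identify $g=(g_0,\dots,g_d)\in\mathcal V$ with $g(z)=\sum g_iz^i$, and set

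$$\mathcal N=\{f(z)h^0(z):\ f\text{ a real polynomial},\ \deg(fh^0)\le d\}.$$

If $d=\deg h^0$, then $\mathcal N$ is the line spanned by $h^0$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$, and $\Pi^\perp=I-\Pi$.

For $v\in\mathbb R^p$ define $D(v):\Lambda^r\to\Lambda^{r+1}$ by $D(v)g=g\wedge v$. Put

$$\Psi_k=(D(y_k),\dots,D(y_{k-d}))=\Phi_k+\Xi_k,$$

where $\Phi_k$ and $\Xi_k$ are formed in the same way from $x$ and $\xi$. Observations start at time $1-d$. With $\tau$ denoting transposition, the estimate is defined from a unit vector $h_0\in\mathcal V$ by

$$A_k=I-a_k\Psi_k^\tau\Psi_k,\qquad h_k=\frac{A_kh_{k-1}}{\|A_kh_{k-1}\|},\qquad k\ge1. \tag{1}$$

If the denominator vanishes, we set $h_k=h_{k-1}$. For $r=1$ and $d=L$, (1) is the algorithm of [7] with the stepsize index shifted by one.

For any matrices $M_k$ write $M(n,m)=M_n\cdots M_{m+1}$ and $M(m,m)=I$. The noise-free counterpart of $A_k$ is

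$$T_k=I-a_k\Phi_k^\tau\Phi_k .$$

We call the noise-free recursion *globally convergent* if

$$\lim_{n\to\infty}T(n,m)=\Pi\quad\text{for every }m. \tag{E}$$

## 3. Auxiliary Lemmas

The following conditions will be used.

**B1)** $H(z)$ is irreducible, i.e. it has rank $r$ at every $z\in\mathbb C$, and $d\ge\max\{1,\deg h^0\}$.

**B2)** The $a_k>0$ are deterministic, $\sum a_k^2<\infty$, $\sum|a_{k+1}-a_k|<\infty$, and $a_{k+1}/a_k$ is bounded away from $0$ and $\infty$.

**B3)** The vectors $\xi_k$ are independent, with $E\xi_k=0$ and $E\xi_k\xi_k^\tau=c_kI$, where $c_k>0$ and $\sup c_k<\infty$. The variables $\|\xi_k\|^2/c_k$ are uniformly integrable, and

$$\sum_kE\min\{a_k\|\xi_k\|^2,\ a_k^2\|\xi_k\|^4\}<\infty. \tag{2}$$

**B4)** The input is independent of the noise, and a.s. $a_k\|s_k\|^2\to0$ and $\sum a_k^2\|s_k\|^2<\infty$.

The moment requirements in B3) hold if $\sup_kE\|\xi_k\|^{2q}/c_k^q<\infty$ and $\sum a_k^q<\infty$ for some $q\in(1,2]$. For identically distributed noise and $a_k=O(1/k)$, it is enough that $E\|\xi_1\|^2\log(1+\|\xi_1\|)<\infty$.

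By (2), $a_k\|\xi_k\|^2\to0$ a.s., so $A_k\to I$ a.s. Hence

$$\Omega_m=\{A_k\text{ is invertible for all }k>m\}\quad\text{satisfies}\quad P(\Omega_m)\to1. \tag{3}$$

Let $\mathbf s_k=(s_k^\tau,\dots,s_{k-L-d}^\tau)^\tau$. For a finite interval $\Delta$ of positive integers put

$$Q_\Delta=\sum_{k\in\Delta}a_k\mathbf s_k\mathbf s_k^\tau .$$

The letter $C$ denotes constants that may change from line to line.

**LEMMA 1.** *Under B1), $\Phi_kg=G(g)\mathbf s_k$, where $G$ is a matrix-valued linear map on $\mathcal V$ that is determined by $H$ and has kernel $\mathcal N$.*

*Proof.* We have $\Phi_kg=\sum_{i,l}g_i\wedge H_ls_{k-i-l}$. Thus the columns of $G(g)$ are the coefficients of $g(z)\wedge b_j(z)$, where $b_1,\dots,b_r$ are the columns of $H$. In particular $G$ vanishes on $\mathcal N$.

Conversely, let $G(g)=0$. Complete $b_1,\dots,b_r$ to a basis over the field $\mathbb R(z)$, and expand $g$ in exterior products of the basis vectors. The equation $g\wedge b_j=0$ removes every product that does not contain $b_j$. Hence $g=fh^0$ with $f$ rational. Since $h^0(z)$ never vanishes, $f$ has no pole. □

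It follows that $T_k$ fixes $\mathcal N$ pointwise and, being symmetric, preserves $\mathcal N^\perp$. Also, there are $\kappa_0,\kappa_1>0$ such that $\|\Phi_k\|^2\le\kappa_1\|\mathbf s_k\|^2$ and, for every $Q\ge0$,

$$\lambda(Q):=\min_{g\perp\mathcal N,\ \|g\|=1}\operatorname{tr}\big(G(g)QG(g)^\tau\big)\ge\kappa_0\lambda_{\min}(Q). \tag{4}$$

*Remark 1.* A polynomial vector $v(z)$ satisfies $h^0\wedge v=0$ exactly when $v=Hf$ with $f$ rational, and by B1) such an $f$ is polynomial. So the line of $h^0$ determines $H$ up to a unimodular right factor $U(z)$. For an arbitrary unknown input nothing more can be identified, since $Hs=(HU)(U^{-1}s)$.

If $H_L$ has rank $r$, then $\deg h^0=rL$, and the solutions $v$ of degree at most $L$ are the constant combinations of the columns of $H$. With $d=rL$, this space is estimated by the right singular vectors belonging to the $r$ smallest singular values of $v\mapsto h_k\wedge v$.

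In the rest of this section **B1)–B4) hold and the input is deterministic**. Let $\mathcal F_k=\sigma\{\xi_j,\ j\le k\}$. To remove the mean effect of the noise, define

$$\gamma_k=(p-r)a_kc_k,\qquad \rho_k=\prod_{j=1}^k(1+\gamma_j),\qquad W_k=\operatorname{diag}(\rho_k,\dots,\rho_{k-d})\otimes I,$$

and $\hat A_k=W_kA_kW_{k-1}^{-1}$ for $k>d$. These matrices appear only in the analysis. By B2),

$$W_k/\rho_k=I+O(a_k),\qquad W_{k-1}/\rho_k=I+O(a_k). \tag{5}$$

The numbers

$$\beta_k=a_k^2(1+\|\mathbf s_k\|^2)+\max_{1\le i\le d}|a_{k-i}-a_k|$$

are summable by B2) and B4).

**LEMMA 2.** *One can write $\hat A_k=T_k+Z_k+R_k$, where $Z_k,R_k$ are functions of $\xi_{k-d},\dots,\xi_k$, $EZ_k=0$, and*

$$\sum_k\big(E\|Z_k\|^2+E\|R_k\|\big)<\infty .$$

*If $\sup_kE\|\xi_k\|^4<\infty$, the $k$th term of this series can be taken to be $O(\beta_k)$.*

*Proof.* The matrix $D(e_\alpha)^\tau D(e_\alpha)$ is the projection onto the span of the $e_S$ with $\alpha\notin S$. The sum of these projections over $\alpha$ is $(p-r)I$. Therefore

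$$E\Psi_k^\tau\Psi_k=\Phi_k^\tau\Phi_k+(p-r)\operatorname{diag}(c_k,\dots,c_{k-d})\otimes I .$$

Moreover $W_kW_{k-1}^{-1}=I+\operatorname{diag}(\gamma_k,\dots,\gamma_{k-d})\otimes I$. Together with (5), this gives $\hat A_k=T_k+Z_k^0+R_k^0$, where

$$Z_k^0=-a_k(\Psi_k^\tau\Psi_k-E\Psi_k^\tau\Psi_k),\qquad \|R_k^0\|\le C\Big(a_k^2\|\Psi_k\|^2+\max_{i\le d}|a_{k-i}-a_k|\Big).$$

Thus $E\|R_k^0\|\le C\beta_k$. In $Z_k^0$, the terms linear in the noise and the off-diagonal blocks of $a_k\Xi_k^\tau\Xi_k$ are centered and have second moments $O(\beta_k)$. With bounded fourth moments the same is true of the centered diagonal blocks, which proves the last assertion.

In general, split each diagonal block $a_kD(\xi_j)^\tau D(\xi_j)$, $k-d\le j\le k$, according to whether $a_j\|\xi_j\|^2\le1$ or not, and center both parts. By (2) and B2), the first parts have summable second moments and the second parts have summable first absolute moments. Move the second parts into $R_k$. □

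**LEMMA 3.** *As $m\to\infty$,*

$$\delta_m:=\sup_{n\ge m}\|\hat A(n,m)-T(n,m)\|\to0\quad\text{in probability.}$$

*Proof.* Take $m$ so large that $\|T_k\|\le1$ for $k>m$. For a fixed unit vector $g$ put

$$v_k=\hat A(k,m)g,\qquad \eta_k=v_k-T(k,m)g,\qquad z_k=\|Z_k\|+\|R_k\|.$$

Then $\eta_m=0$ and $\eta_k=T_k\eta_{k-1}+(Z_k+R_k)v_{k-1}$. With $k'=\max\{m,k-d-1\}$,

$$\eta_{k-1}-T(k-1,k')\eta_{k'}=v_{k-1}-T(k-1,k')v_{k'}=\sum_{k'<j<k}T(k-1,j)(Z_j+R_j)v_{j-1}. \tag{6}$$

Define

$$\zeta_k=\big\langle T(k,k')\eta_{k'},\ Z_kT(k-1,k')v_{k'}\big\rangle\,1_{\{\|\eta_{k'}\|\le1\}} .$$

If $k'=m$, then $\zeta_k=0$. Otherwise $Z_k$ is independent of $\mathcal F_{k'}$, so $E\{\zeta_k|\mathcal F_{k-d-1}\}=0$ and $E\zeta_k^2\le4E\|Z_k\|^2$. Doob's inequality on each residue class modulo $d+1$ gives

$$E\sup_n\Big|\sum_{k=m+1}^n\zeta_k\Big|^2\le C\sum_{k>m}E\|Z_k\|^2. \tag{7}$$

Let $\nu$ be the first $k$ with $\|\eta_k\|>1$. For $m<k\le\nu$ we have $\|v_j\|\le2$ for all $m\le j<k$, and the vector in (6) has norm at most $2\sum_{k'<j<k}z_j$. Consequently

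$$\begin{aligned}\|\eta_k\|^2&\le\|\eta_{k-1}\|^2+2\langle T_k\eta_{k-1},Z_kv_{k-1}\rangle+4\|R_k\|+4z_k^2\\&\le\|\eta_{k-1}\|^2+2\zeta_k+12z_k\sum_{k'<j<k}z_j+4\|R_k\|+4z_k^2 .\end{aligned}$$

Summing, we find for every finite $n\le\nu$ that

$$\|\eta_n\|^2\le\chi_m:=2\sup_l\Big|\sum_{k=m+1}^l\zeta_k\Big|+\sum_{k>m}\big(4\|R_k\|+(4+12d)z_k^2\big).$$

By (7) and Lemma 2, $\chi_m\to0$ in probability. On $\{\chi_m<1\}$ we must have $\nu=\infty$, and so $\sup_n\|\eta_n\|^2\le\chi_m$. It remains to let $g$ run through an orthonormal basis. □

The next estimate is of a type familiar from the analysis of gradient algorithms (cf. [6]).

**LEMMA 4.** *Let $\Delta=\{m+1,\dots,n\}$ and $\varepsilon=\max_{k\in\Delta}a_k\|\Phi_k\|^2\le1$. Then*

$$\|T(n,m)\Pi^\perp\|^2\le1-\frac{(2-\varepsilon)\lambda(Q_\Delta)}{(1+\kappa_1\operatorname{tr}Q_\Delta)^2}.$$

*Proof.* Let $B_k=a_k\Phi_k^\tau\Phi_k$ and $b=\sum_\Delta\|B_k\|\le\kappa_1\operatorname{tr}Q_\Delta$. For a unit vector $g\perp\mathcal N$ put $v_k=T(k,m)g$ and $\vartheta=\sum_\Delta\|B_k^{1/2}v_{k-1}\|^2$. Expanding $\|v_k\|^2$ gives $\|v_n\|^2\le1-(2-\varepsilon)\vartheta$. The Schwarz inequality gives $\|v_k-g\|\le(b\vartheta)^{1/2}$. Hence, by Minkowski's inequality,

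$$\lambda(Q_\Delta)^{1/2}\le\Big(\sum_\Delta\|B_k^{1/2}g\|^2\Big)^{1/2}\le(1+b)\vartheta^{1/2}.\qquad\square$$

The last lemma says that the iterates avoid any proper invariant family of subspaces determined by the future. It is proved in the Appendix.

**LEMMA 5.** *Let $K_m$, $m\ge d$, be random subspaces of $\mathcal V$ with the following properties.*

1. *The relation $g\in K_m$ is a Borel condition on $g$ and $(\xi_k)_{k>m-d}$.*
2. *$A_{m+1}K_m\subset K_{m+1}$.*
3. *$P\{K_m=\mathcal V\}\to0$.*

*Then $P(\Omega_m\cap\{g\in K_m\})=0$ for every $m$ and every $\mathcal F_m$-measurable unit vector $g$.*

## 4. Main Results

The input may now be random, in which case (E) is an event determined by the input.

**THEOREM 1.** *Assume B1)–B4), and let $h_0$ be any unit vector.*

*(i) Almost surely on the event where (E) holds, $h_k$ converges to a unit vector of $\mathcal N$. If $d=\deg h^0$, the limit is $h^0/\|h^0\|$ or $-h^0/\|h^0\|$.*

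*(ii) Almost surely on the event where (E) fails, $\operatorname{dist}(h_k,\mathcal N)$ does not tend to zero.*

*Proof.* By independence and Fubini's theorem we may take the input to be deterministic. By (3) it is enough to argue on $\Omega_m$ for each large $m$. Put

$$v_n=W_nA(n,m)h_m=\hat A(n,m)W_mh_m .$$

By (1) and (5),

$$h_n=v_n/\|v_n\|+O(a_n)\quad\text{on }\Omega_m. \tag{8}$$

By Lemma 3 there are integers $m_j\to\infty$ with $\delta_{m_j}\to0$ a.s. For $n\ge m_j\ge m$,

$$\|v_n-T(n,m_j)v_{m_j}\|\le\delta_{m_j}\|v_{m_j}\|. \tag{9}$$

In particular $\sup_n\|v_n\|<\infty$ a.s.

(i) By (E) and (9), $\limsup_n\|v_n-\Pi v_{m_j}\|\to0$ as $j\to\infty$. So $v_n$ is a.s. a Cauchy sequence, and its limit $v_\infty$ lies in $\mathcal N$. To show that $v_\infty\ne0$, define

$$K_l=\{g:\ W_nA(n,l)g\to0\text{ as }n\to\infty\}.$$

Properties 1 and 2 of Lemma 5 are clear. If $\delta_l<1$, then $\|\hat A(n,l)h^0\|\ge(1-\delta_l)\|h^0\|$ for all $n$, so $W_l^{-1}h^0\notin K_l$. This gives property 3. Hence $h_m\notin K_m$ a.s. on $\Omega_m$, which means $v_\infty\ne0$. The assertion follows from (8).

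(ii) If (E) fails, there are $l_0$ and $g\perp\mathcal N$ such that $T(n,l_0)g\not\to0$. The norms of these vectors are eventually nonincreasing, so they have a positive limit. For large $l$, the unit vector $g^{(l)}=T(l,l_0)g/\|T(l,l_0)g\|$ therefore satisfies

$$T(n,l)g^{(l)}\perp\mathcal N,\qquad\|T(n,l)g^{(l)}\|\ge\tfrac12\qquad(n\ge l).$$

This time let

$$K_l=\{g:\ \Pi^\perp W_nA(n,l)g\to0\text{ as }n\to\infty\}.$$

If $\delta_l<1/2$, then $W_l^{-1}g^{(l)}\notin K_l$. Lemma 5 applies again and shows that $\Pi^\perp v_n\not\to0$ a.s. on $\Omega_m$. Since $v_n$ is bounded, (8) gives $\Pi^\perp h_n\not\to0$. □

*Remark 2.* The requirement $d\ge1$ cannot be dropped. Take $d=0$, $H=(1,1)^\tau$, $s_k\equiv1/2$ and $a_k=1/k$. Let all components of all $y_k$ be independent, with values $\pm1$ and mean $1/2$. Then B2)–B4) and (E) hold, but $(1,-1)^\tau$ is an eigenvector of every $A_k$. A memoryless channel is covered by running (1) with $d=1$.

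We next give conditions on the input that decide (E).

**THEOREM 2.** *Assume B1)–B4).*

*(i) Condition (E) holds whenever there are disjoint finite intervals $\Delta_j$, which may depend on the input, such that*

$$\sum_j\frac{\lambda_{\min}(Q_{\Delta_j})}{(1+\operatorname{tr}Q_{\Delta_j})^2}=\infty. \tag{10}$$

*It fails whenever $\sum a_k\|s_k\|^2<\infty$.*

*(ii) Let $s_k=\sigma_ku_k$, where the $\sigma_k>0$ are deterministic and bounded, $\sigma_{k+1}/\sigma_k\to1$ and $a_{k+1}/a_k\to1$. Let $\{u_k\}$ be stationary, ergodic and square integrable, with $Q=E\mathbf u_k\mathbf u_k^\tau>0$, where $\mathbf u_k$ is stacked like $\mathbf s_k$. Then, for every $h_0$, the probability that $h_k$ converges to a vector of $\mathcal N$ is one if $\sum a_k\sigma_k^2=\infty$, and zero otherwise.*

*Proof.* (i) For large $k$ we have $a_k\|\Phi_k\|^2\le1$ and $\|T_k\|\le1$. Apply Lemma 4 and (4) on each late interval $\Delta_j$. By (10) the product of the resulting bounds is zero, so $T(n,m)\Pi^\perp\to0$ for every $m$.

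If $\sum a_k\|s_k\|^2<\infty$, then $\sum\|T_k-I\|<\infty$. So $\sup_n\|T(n,m)-I\|\le1/2$ for large $m$, and (E) fails.

(ii) Put $w_k=a_k\sigma_k^2$. If $\sum w_k<\infty$, then $\sum a_k\|s_k\|^2<\infty$ a.s., and Theorem 1(ii) applies.

Otherwise, since $w_k\to0$, there are consecutive intervals $\Delta_j$ with $\sum_{\Delta_j}w_k\to1$. Let $Y_k=\mathbf u_k\mathbf u_k^\tau-Q$. Since $w_{k+1}/w_k\to1$, for each fixed $l$

$$\sum_{k\in\Delta_j}w_k\Big(Y_k-\frac1l\sum_{i=1}^lY_{k+i}\Big)\to0\quad\text{in }L^1 .$$

By stationarity and the ergodic theorem, the inner average is small in $L^1$ for large $l$, uniformly in $k$. Hence $\sum_{\Delta_j}w_kY_k\to0$ in $L^1$. As $\mathbf s_k=\sigma_k(I+o(1))\mathbf u_k$, we get $Q_{\Delta_j}\to Q$ in $L^1$. The convergence is a.s. along a subsequence. So (10) holds a.s., and Theorem 1(i) applies. □

In (ii), the growth requirement in B4) is automatic if $E\|u_1\|^4<\infty$. For such $u_k$ and noise of bounded kurtosis, the single stepsize $a_k=k^{-1/2}/\log(k+1)$ gives convergence for every amplitude in (ii) with $\inf_kk^{1/4}\sigma_k>0$.

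The following corollary contains Theorem 2 of [7] for channels of order $L\ge1$. The condition $H_L\ne0$ is implicit there, since otherwise $zh^0(z)$ would be a second null vector.

**COROLLARY 1.** *Let $r=1$, $d=L\ge1$ and $H_L\neq0$. Assume B1), B3), $a_k>0$, $\sum a_k=\infty$, $\sum a_k^2<\infty$ and $a_{k+1}/a_k=1+O(a_k)$. Let the input be $\phi$-mixing and independent of the noise, with $E\sup_k|s_k|^2<\infty$, and let the law of $\mathbf s_k$ converge to a law with second moment matrix $Q>0$. Then $h_k\to\pm h^0/\|h^0\|$ a.s.*

*Proof.* Conditions B2) and B4) are immediate. Choose consecutive intervals with $\sum_{\Delta_j}a_k\to1$. The entries of $\mathbf s_k\mathbf s_k^\tau$ are uniformly integrable, so $EQ_{\Delta_j}\to Q$.

Truncating these entries at a high level changes $Q_{\Delta_j}$ by an amount that is uniformly small in $L^1$. By mixing, the covariance of two truncated entries at times $k$ and $l$ tends to zero uniformly as $|k-l|\to\infty$. Since $a_k\to0$, the truncated weighted sums have variances tending to zero. Thus $Q_{\Delta_j}\to Q$ in $L^1$, and (10) holds a.s. □

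We now ask how fast the input may fade. For the rest of this section let $s_k=\sigma_ku_k$, where the $\sigma_k>0$ are deterministic and nonincreasing, with $\sigma_{k+1}/\sigma_k\to1$. Put

$$J_n=\sum_{k=1}^n\sigma_k^4 .$$

**THEOREM 3.** *Assume B1) and $J_n\to\infty$. Let the $\xi_k$ be independent and centered, with covariances $c_kI$, $0<c_k\le C$, and $E\|\xi_k\|^4\le Cc_k^2$. Let $\{u_k\}$ be independent of the noise, with $n^{-1}\sum_{k=1}^n\mathbf u_k\mathbf u_k^\tau\to Q$ a.s. for a constant matrix $Q>0$. Take*

$$a_k=a\sigma_k^2/J_k,\qquad a>0 .$$

*Then, for every $h_0$, $h_n$ converges a.s. to a unit vector of $\mathcal N$. If $a\lambda(Q)>1/2$, then also*

$$\operatorname{dist}(h_n,\mathcal N)=O_P(J_n^{-1/2}). \tag{11}$$

*Proof.* Both assertions may be proved conditionally on the input. Fix $\theta>0$, and let $\Delta_j=\{k:\ e^{j\theta}<J_k\le e^{(j+1)\theta}\}$. Since $\sigma_k^4/J_k\le1/k$, we have $\sum_{\Delta_j}\sigma_k^4/J_k\to\theta$.

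As $\sigma_k^4$ is nonincreasing, summation by parts gives $\sum_{k\le n}\sigma_k^4(\mathbf u_k\mathbf u_k^\tau-Q)=o(J_n)$. A second summation by parts, together with $\mathbf s_k=\sigma_k(I+o(1))\mathbf u_k$, gives

$$Q_{\Delta_j}\to a\theta Q. \tag{12}$$

The $a_k$ decrease, $a_{k+1}/a_k\to1$, $a_k\le C/J_k$ and $a_k^2=a^2\sigma_k^4/J_k^2$. With (12) this shows $\sum_{\Delta_j}\beta_k=O(e^{-j\theta})$. Hence

$$\sum_{k\le n}J_k^t\beta_k=\begin{cases}O(1),&0\le t<1,\\O(J_n^{t-1}),&t>1.\end{cases} \tag{13}$$

Also $a_k\|s_k\|^2\le a\|u_k\|^2/k\to0$. So B2)–B4) hold, and (12) implies (10). This proves convergence.

Now choose $1/2<\mu<\min\{1,a\lambda(Q)\}$, and then $\theta$ so small that $\mu<a\lambda(Q)/(1+\kappa_1a\theta\operatorname{tr}Q)^2$. By Lemma 4 and (12), the product of the $T_k$ over each late $\Delta_j$ has norm at most $e^{-\mu\theta}$ on $\mathcal N^\perp$. For large $m$ it follows that

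$$\|T(n,k)\Pi^\perp\|\le C(J_k/J_n)^\mu,\qquad n\ge k\ge m. \tag{14}$$

Let $v_n$ be as in the proof of Theorem 1. On $\Omega_m$ its limit is nonzero a.s. By (3), (8) and $a_n=O(1/J_n)$, it suffices to prove $\Pi^\perp v_n=O_P(J_n^{-1/2})$. With $l=m+d+1$ and $k'=k-d-1$,

$$\Pi^\perp v_n=T(n,l)\Pi^\perp v_l+\sum_{k=l+1}^nT(n,k)\Pi^\perp\big(Z_kT(k-1,k')v_{k'}+\varrho_k\big),$$

where $\varrho_k=R_kv_{k-1}+Z_k(v_{k-1}-T(k-1,k')v_{k'})$.

The sequences $v_k$ and $Z_k$ are a.s. bounded. So by (6), $\|\varrho_k\|$ is at most a finite random multiple of $\sum_{j=k-d}^k(\|Z_j\|^2+\|R_j\|)$. Lemma 2 and (13) then give $\sum J_k^\mu\|\varrho_k\|<\infty$ a.s. By (14), the initial term and the terms $\varrho_k$ contribute $O(J_n^{-\mu})$ a.s.

In the remaining sum insert the indicators of $\{\|v_{k'}\|\le M\}$. This changes nothing on $\{\sup_k\|v_k\|\le M\}$, whose probability tends to one as $M\to\infty$. Summands more than $d$ apart are now orthogonal. So the second moment of the sum is at most

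$$CM^2J_n^{-2\mu}\sum_{k\le n}J_k^{2\mu}\beta_k=O(J_n^{-1}),$$

and (11) follows. □

For $\sigma_k=k^{-\gamma}$, the rate in (11) is $n^{2\gamma-1/2}$ when $0\le\gamma<1/4$, and $(\log n)^{-1/2}$ when $\gamma=1/4$. The next theorem, proved by Le Cam's two-point method, shows that block estimators cannot do better, even if they know all the signal statistics.

**THEOREM 4.** *Let the $u_k\sim N(0,I)$ and $\xi_k\sim N(0,cI)$, $c>0$, all be independent. Let $H$ satisfy B1) with $\deg h^0=d$. There are $\varepsilon>0$ and channels $H^{(n)}$ with the same properties such that every unit-vector estimator $\hat h_n$ based on $\{y_k,\ k\le n\}$ satisfies*

$$\max_{H'\in\{H,H^{(n)}\}}P_{H'}\big\{\operatorname{dist}(\hat h_n,\mathcal N_{H'})\ge\varepsilon J_n^{-1/2}\big\}\ge\tfrac14 .$$

*If $\sum\sigma_k^4<\infty$, then $H^{(n)}$ can be chosen independent of $n$, so no estimator is consistent at both channels.*

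*Proof.* Choose a unit vector $v$ orthogonal to the range of $H_0$, and $w$ in that range with $w^\tau H_0=(1,0,\dots,0)$. For $0\le t\le1$ put $H^t=(I+tvw^\tau)H$. The first factor is invertible, so B1) and the degree of the minors are preserved.

The vector of minors of $H^t$ has the form $h^0+tg$. The constant term of $g$ is the exterior product of $v$ with the last $r-1$ columns of $H_0$. It is nonzero and orthogonal to $h^0(0)\ne0$. Thus $g$ and $h^0$ are linearly independent, and the sine of the angle between the lines $\mathcal N_H$ and $\mathcal N_{H^t}$ is at least $2\varepsilon_0t$ for some $\varepsilon_0>0$.

Under $H^t$ the data are centered Gaussian with covariance $\Sigma_t=cI+\mathbf H_t\mathbf D\mathbf H_t^\tau$. Here $\mathbf H_t$ is the convolution matrix and $\mathbf D=\operatorname{diag}(\sigma_k^2I)$. Uniformly in $n$,

$$\|\mathbf H_t\|\le C,\qquad\|\mathbf H_t-\mathbf H_0\|\le Ct,\qquad\|\mathbf D\|_F^2\le CJ_n .$$

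The sum of the two Kullback–Leibler divergences between the laws is therefore

$$\tfrac12\operatorname{tr}\big[\Sigma_0^{-1}(\Sigma_t-\Sigma_0)\Sigma_t^{-1}(\Sigma_t-\Sigma_0)\big]\le\frac{\|\Sigma_t-\Sigma_0\|_F^2}{2c^2}\le Ct^2J_n .$$

Take $t=t_*(J_1/J_n)^{1/2}$ with $t_*$ small. By Pinsker's inequality the total variation distance is at most $1/2$. The events $\{\operatorname{dist}(\hat h_n,\mathcal N_{H'})<\varepsilon_0t\}$ for $H'=H$ and $H'=H^t$ are disjoint. So one of them has probability at most $3/4$ under its own channel. If $J_n$ is bounded, use $t=t_*(J_1/\lim_nJ_n)^{1/2}$ for all $n$. □

## 5. Concluding Remarks

Under B1)–B4), the noise has no influence on whether algorithm (1) identifies the channel. This is decided by (E), for any number of inputs $r<p$ and for every initial value. For the fading Gaussian inputs of Theorem 4, the algorithm with a suitable stepsize is consistent whenever any estimator is, and its rate has the optimal order.

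Some restrictions remain. The noise must be independent in time with scalar covariance, so the unequal variances considered in [11] are not covered. The stepsize in Theorem 3 uses the amplitude profile, and (11) needs a sufficiently large gain. The iterate has dimension $(d+1)\binom pr$, which is large when both $r$ and $p-r$ are large.

## Appendix

Let $U_{ij}$, $0\le i,j\le d$, be the matrix units of order $d+1$.

**LEMMA 6.** *Let $d\ge1$ and $w_1,\dots,w_d>0$. The only subspaces of $\mathcal V$ invariant under all the matrices*

$$X_l(u,v)=\sum_{i=0}^{d-l}w_{l+i}\big[U_{i,i+l}\otimes D(u)^\tau D(v)+U_{i+l,i}\otimes D(v)^\tau D(u)\big],\qquad1\le l\le d,\quad u,v\in\mathbb R^p,$$

*are $\{0\}$ and $\mathcal V$.*

*Proof.* We show that the algebra $\mathcal A$ generated by these matrices is the full matrix algebra. Put $F_{\alpha\beta}=D(e_\alpha)^\tau D(e_\beta)$. For $\alpha\ne\beta$,

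$$F_{\alpha\beta}e_S=\begin{cases}\pm e_{(S\setminus\{\alpha\})\cup\{\beta\}},&\alpha\in S,\ \beta\notin S,\\0,&\text{otherwise.}\end{cases}$$

Recall that $F_{\beta\beta}$ projects onto the span of the $e_S$ with $\beta\notin S$. Hence $F_{\alpha\beta}F_{\beta\beta}=F_{\alpha\beta}$ and $F_{\beta\alpha}F_{\beta\beta}=0$. It follows that

$$X_d(e_\alpha,e_\beta)X_d(e_\beta,e_\beta)=w_d^2\,U_{00}\otimes F_{\alpha\beta}.$$

The product of the projections $F_{\beta\alpha}F_{\alpha\beta}$ over $\alpha\in S$, $\beta\notin S$ is the projection onto $e_S$. Any $r$-element set can be turned into any other by exchanging one element at a time. So $\mathcal A$ contains $U_{00}\otimes M$ for every matrix $M$ on $\Lambda^r$. Finally,

$$\sum_\alpha X_l(e_\alpha,e_\alpha)\,(U_{00}\otimes I)=(p-r)w_l\,U_{l0}\otimes I,$$

and $\mathcal A$ is closed under transposition. Thus it contains every $U_{ij}\otimes M$. □

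*Proof of Lemma 5.*

*Step 1. A trap of maximal dimension.* Call an integer $j\ge1$ *attained* if there are $m\ge d$ and an $\mathcal F_m$-measurable matrix $V$ with $j$ columns such that

$$\Gamma=\Omega_m\cap\{\operatorname{rank}V=j,\ \operatorname{Im}V\subset K_m\}$$

has positive probability. If the lemma is false, $j=1$ is attained. Let $j$ be the largest attained integer, and fix corresponding $m$, $V$ and $\Gamma$.

On $\Omega_m\cap\{K_m=\mathcal V\}$ we have $K_n=\mathcal V$ for all $n\ge m$. By property 3 this event is null, so $j<\dim\mathcal V$. Put $V_n=A(n,m)V$. On $\Gamma$ it has rank $j$, and $\operatorname{Im}V_n\subset K_n$.

*Step 2. Resampling.* Enlarge the probability space by $p$ independent copies $\xi^1,\dots,\xi^p$ of the noise sequence. A *resampling at $n$* replaces each $\xi_t$, $n+1\le t\le n+d+1$, by a specified one of $\xi_t,\xi_t^1,\dots,\xi_t^p$. There are $(p+1)^{d+1}$ resamplings, and each preserves the law of the noise. A star marks objects computed from the resampled sequence. Since $P(\Gamma|\mathcal F_n)$ is unchanged,

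$$P(\Gamma\,\triangle\,\Gamma^*)\le2E|1_\Gamma-P(\Gamma|\mathcal F_n)|\to0\qquad(n\to\infty). \tag{15}$$

Let $n\ge m$ and $n'=n+2d+1$. Then $V_n^*=V_n$, and $K_{n'}^*=K_{n'}$ by property 1. We claim that

$$\operatorname{Im}\big(A^*(n',n)V_n\big)\subset\operatorname{Im}V_{n'}\quad\text{a.s. on }\Gamma\cap\Gamma^*. \tag{16}$$

On this event both spaces lie in $K_{n'}$. If (16) failed, appending some fixed column of $A^*(n',n)V_n$ to $V_{n'}$ would give a matrix that, with positive probability on $\Omega_{n'}$, has rank $j+1$ and range in $K_{n'}$. By Fubini's theorem the values of the copies can be fixed so that this probability stays positive. The matrix is then $\mathcal F_{n'}$-measurable, so $j+1$ would be attained. This proves (16).

*Step 3. The replacements span $\mathbb R^p$.* Consider the square matrices

$$N_t=c_t^{-1/2}(\xi_t^1-\xi_t,\dots,\xi_t^p-\xi_t).$$

Let $O_b$ be the open set of matrices whose singular values all lie in $(1/b,b)$. We claim that, for some $b$, $P\{N_t\in O_b\}\ge1/b$ for all $t$.

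Otherwise, for each integer $b\ge2$ choose $t_b$ violating this inequality. Along a subsequence, $c_{t_b}^{-1/2}\xi_{t_b}$ converges in law. By uniform integrability the limit has covariance $I$, so it is not supported by an affine hyperplane. Hence $p+1$ independent samples of it are affinely independent with positive probability. The limit law of $N_{t_b}$ thus gives positive mass to some $O_{b_0}$. Since $O_{b_0}$ is open, this contradicts $P\{N_{t_b}\in O_{b_0}\}<1/b$ for $b\ge b_0$.

The event $\Theta_n=\{N_t\in O_b,\ n+1\le t\le n+d+1\}$ is independent of $\mathcal F_n$ and has probability at least $b^{-d-1}$. Approximating $1_\Gamma$ by $P(\Gamma|\mathcal F_n)$ and using (15), we obtain

$$\liminf_nP\Big(\Gamma\cap\Theta_n\cap\bigcap\Gamma^*\Big)\ge b^{-d-1}P(\Gamma)>0,$$

where the intersection is over all resamplings at $n$. With positive probability these events occur for infinitely many $n$.

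Let $\varepsilon_n$ be $a_n$ times the largest squared norm of the vectors $x_k,\xi_k,\xi_k^1,\dots,\xi_k^p$ with $n-d<k\le n'$. By B2)–B4), $\varepsilon_n\to0$ a.s. Fix a sample point at which $\varepsilon_n\to0$, and at which $\Gamma$, $\Theta_n$ and all the inclusions (16) hold for infinitely many $n$. Along a subsequence of these $n$:

- $\operatorname{Im}V_n$ converges to a subspace $\mathcal W$ of dimension $j$;
- each $N_{n+1+i}$, $0\le i\le d$, converges to an invertible matrix;
- each $a_{n+1+i}/a_n$, $1\le i\le d$, converges to some $w_i>0$.

*Step 4. A mixed difference.* Fix $1\le l\le d$ and $1\le\alpha,\beta\le p$. Put

$$t=n+1+l,\qquad u=\xi_t^\alpha-\xi_t,\qquad v=\xi_{n+1}^\beta-\xi_{n+1}.$$

For $\theta,\theta'\in[0,1]$, let $M(\theta,\theta')$ be the product $A(n',n)$ with $y_t$ and $y_{n+1}$ replaced by $y_t+\theta u$ and $y_{n+1}+\theta'v$. The four corners of the square are resamplings. By (16), $\operatorname{Im}V_n$ is therefore invariant under

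$$M(0,0)^{-1}\big[M(1,1)-M(1,0)-M(0,1)+M(0,0)\big]. \tag{17}$$

The bracket is the integral of $\partial_\theta\partial_{\theta'}M$ over the square. Each of the $2d+1$ factors of $M$ is $I+O(\varepsilon_n)$, and its two first derivatives are $O((a_n\varepsilon_n)^{1/2}\|u\|)$ and $O((a_n\varepsilon_n)^{1/2}\|v\|)$. The mixed derivative of the $k$th factor vanishes unless $k=t+i$ with $0\le i\le d-l$. In that case $y_t$ and $y_{n+1}$ occupy the blocks $i$ and $i+l$ of $\Psi_k$. By the product rule, the bracket equals

$$-\sum_{i=0}^{d-l}a_{t+i}\big[U_{i,i+l}\otimes D(u)^\tau D(v)+U_{i+l,i}\otimes D(v)^\tau D(u)\big]+O(a_n\varepsilon_n\|u\|\|v\|).$$

Divide (17) by $-a_n(c_tc_{n+1})^{1/2}$ and pass to the limit, noting that $M(0,0)\to I$. We find that $\mathcal W$ is invariant under $X_l(\bar u,\bar v)$, where $\bar u$ is any column of $\lim N_{n+1+l}$ and $\bar v$ is any column of $\lim N_{n+1}$.

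Both limits are invertible and $X_l$ is bilinear. So $\mathcal W$ is invariant under all the matrices of Lemma 6. This is impossible, because $1\le j<\dim\mathcal V$. □
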